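# A polyhedral Frobenius theorem for polyhedra with short edge directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P\subset\mathbb R^n$ be a pointed rational polyhedron and let $W$ be an integer matrix with a fixed number of rows. Adjiashvili, Oertel and Weismantel showed that $W(P\cap\mathbb Z^n)$ agrees with a union of affine lattices outside a boundary layer of $WP$. Their bounds depend on the sub-determinants of a system describing $P$. We show that it suffices to control the edges. If the edges of $P$ are parallel to integer vectors whose images under $W$ have norm at most $\rho$, then the image is periodic with respect to a single lattice outside a boundary layer. Both the determinant of the lattice and the width of the layer are polynomial in $n$ and $\rho$.

The proof also yields a proximity theorem. If $P$ contains an integer point, then every point of $P$ has an integer point of $P$ within $O(n^5\log^4(2n))$ times the length of the longest primitive edge direction, in any norm. Given an oracle for the fibers of $W$, we compute the entire image in time polynomial in $\rho$ and the input length.

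## 1 Introduction

Many non-linear integer programs have a large number of variables, but an objective that depends on only a few linear forms. They can be written as

$$\min\{f(Wx)\mid x\in\mathcal F\},\qquad \mathcal F:=P\cap\mathbb Z^n,\tag{1}$$

where $P\subset\mathbb R^n$ is a non-empty rational polyhedron, $W\in\mathbb Z^{d\times n}$ and $f:\mathbb R^d\to\mathbb R$. Such a problem is governed by the sets

$$\mathcal R:=W\mathcal F\qquad\text{and}\qquad Q:=WP.$$

The integer points of $Q$ outside $\mathcal R$ are called *holes*. Write $\omega$ for the largest absolute entry of $W$. If $P=\{x\mid Ax\le b\}$ with $A$ integral, write $\Delta$ for the largest absolute sub-determinant of $A$. We take both numbers to be at least $1$.

There are two general approaches to (1) for fixed $d$. If $f$ is concave, only the vertices of $\operatorname{conv}(\mathcal R)$ matter. Onn and Rothblum [19] showed that these are controlled by edge directions; see also [20]. For other functions one has to understand the holes. Adjiashvili, Oertel and Weismantel [1] did so with bounds polynomial in $\Delta$, $\omega$ and $n$.

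A bound on $\Delta$ is a much stronger assumption than a bound on the edge directions. It restricts every line that is cut out by facet hyperplanes, whether or not these facets meet in $P$. This suggests a question: *Are the holes already controlled by the edges of $P$?* We show that they are. The following definition also covers polyhedra without vertices.

**Definition 1** (edge set)**.** *A finite set $E\subset\mathbb Z^n$ with $0\in E=-E$ is an* edge set *of $P$ if, for every $p\in P$, the cone $\operatorname{cone}(P-p)$ is generated by $E_p:=E\cap\operatorname{cone}(P-p)$.*

If $P$ is pointed, it suffices that $E$ contain a direction of each bounded or unbounded edge. Indeed, let $G$ be the smallest face containing $p$ and let $v$ be a vertex of $G$. Then $\operatorname{cone}(P-p)=\operatorname{cone}(P-v)+\operatorname{lin}(G-v)$, and both summands are generated by directions of edges at $v$. For any $P=\{x\mid Ax\le b\}$, Cramer's rule shows that $\{-\Delta,\dots,\Delta\}^n$ is an edge set. Often there are far smaller ones.

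**Example 2.** *Every polymatroid has an edge set consisting of $0$ and the vectors $\pm e_i$ and $e_i-e_j$ (see [13]). Consider the polymatroid*

$$\Big\{x\ge0\ \Big|\ \sum_{i\in S}x_i\le\theta(|S|)\text{ for all }S\subset\{1,\dots,n\}\Big\},$$

*where $\theta$ is integer-valued, strictly increasing and strictly concave, with $\theta(0)=0$. Every non-zero $0/1$-vector is a facet normal, so every description has $\Delta\ge2^{\lfloor n/3\rfloor}$.*

*As a second example, let $P_1,\dots,P_m$ be arbitrary $0/1$-polytopes. For all rational $k_j>0$ and $t\in\mathbb Q^n$, the polytope $t+\sum_jk_jP_j$ has the edge set $\{0,\pm1\}^n$.*

We use the two oracles of [1]. Given $y\in\mathbb Z^d$, the *fiber oracle* finds $x\in\mathcal F$ with $Wx=y$ or reports that there is none. Given a polyhedron $R\subset\mathbb R^d$ and an affine sub-lattice $\Lambda\subset\mathbb Z^d$, the *optimization oracle* finds a minimizer of $f$ on $R\cap\Lambda$, together with its value, or reports that there is none. The polyhedron $P$ may be given by inequalities, or as a well-described polyhedron with a separation oracle [15]. Our algorithmic result is the following.

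**Theorem 3.** *Let $d$ be fixed. Suppose we are given $P$, $W$, a fiber oracle, and an integer $\rho\ge1$ such that $\|Wg\|_\infty\le\rho$ for all $g$ in some edge set of $P$. In time polynomial in $\rho$ and the input length, one can partition $Q\cap\mathbb Z^d$ into sets $R_i\cap\Lambda_i$, where $R_i$ is a polyhedron and $\Lambda_i$ is an affine sub-lattice of $\mathbb Z^d$. Each set is labelled either as a subset of $\mathcal R$ or as a set of holes.*

*Consequently, polynomially many further oracle calls yield an optimal solution of (1), if there is one. If $Q$ is bounded, one can also count the points of $\mathcal R$ and the holes within the same time bound.*

The edge set itself need not be known, and it may have exponentially many elements.

Theorem 3 rests on a description of $\mathcal R$ away from the boundary of $Q$. For $P=\mathbb R^n_+$ this is the Frobenius problem and its diagonal version, for which bounds were given in [2, 3, 14]. For fixed $n$, Barvinok and Woods [5] compute a short generating function of $\mathcal R$ when $P$ is a polytope. For general polyhedra in variable dimension, the closest earlier result is the following. Let $B(\alpha):=[-\alpha,\alpha]^d$ and $Q_\alpha:=\{y\mid y+B(\alpha)\subset Q\}$.

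**Theorem 4** (Adjiashvili, Oertel and Weismantel [1])**.** *For fixed $d$ there are $\gamma$ and $\delta$, polynomial in $\Delta$, $\omega$ and $n$, such that $\mathcal R$ agrees on $Q_\gamma$ with a union of full-dimensional affine sub-lattices of determinant at most $\delta$.*

Our bounds involve the flatness constant. We fix an integer $\phi=\phi(n)\ge1$ such that every convex body in $\mathbb R^k$, $k\le n$, without integer points has lattice width at most $\phi$. Reis and Rothvoss [22, Theorem 8] proved that one can take $\phi=O(n\log^2(2n))$. The main result holds for every $d$.

**Theorem 5.** *Let $E$ be an edge set of $P$. Let $\rho$ and $\delta$ be positive integers such that*

$$\|Wg\|_\infty\le\rho\quad\text{and}\quad|\det(Wg_1,\dots,Wg_d)|\le\delta\qquad\text{for all }g,g_1,\dots,g_d\in E,$$

*and put $\gamma:=240\,n^4\phi^2\,\delta\rho$. Then there is a full-dimensional lattice $\Lambda\subset\mathbb Z^d$ with $\det\Lambda\le\delta$ and*

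$$\mathcal R\cap Q_\gamma=(\mathcal R+\Lambda)\cap Q_\gamma .$$

One can always take $\delta=d!\,\rho^d$. The choice $\rho=n\Delta\omega$ recovers Theorem 4. In Example 2 one can take $\rho=2\omega$ and $\rho=n\omega$, respectively. Moreover, the affine lattices in Theorem 5 are cosets of one lattice. They are therefore disjoint, and the holes in $Q_\gamma$ are described by the remaining cosets.

Theorem 5 implies that a non-empty $\mathcal R$ comes close to every point of $Q_\gamma$. In [1] such information comes from the proximity theorem of Cook, Gerards, Schrijver and Tardos [9], which bounds the distance between fractional and integral optima by $n\Delta$. Refinements of that theorem use sub-determinants [8, 21], the entries and the number of rows of the matrix [11], or its circuits [12, Section 9]. For matroid bases with side constraints, Eisenbrand, Rohwedder and Węgrzycki [10] obtain dimension-free bounds by exchange arguments. We know of no earlier polynomial bound in terms of the edges alone. Our method provides one.

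**Theorem 6.** *Let $E$ be an edge set of $P$ and suppose that $\mathcal F\ne\emptyset$. Then*

$$P\subset\mathcal F+38\,n^3\phi^2\operatorname{conv}(E).$$

*In particular, every linear objective $c$ that is bounded above on $P$ has additive integrality gap at most $38\,n^3\phi^2\max_{g\in E}cg$.*

**Remark 7.** *For $d=1$ the factor $\delta\rho=\rho^2$ in Theorem 5 has the right order: if $P=\mathbb R^2_+$ and $W=(\rho-1,\rho)$ with $\rho\ge3$, the largest hole is $\rho^2-3\rho+1$. The example $P=[-\frac12,\frac12]^n$, $W=(1,\dots,1)$ shows that both theorems need a factor of order at least $n$. We do not claim that our powers of $n$ are optimal. Also, unlike the theorem of Cook et al., Theorem 6 does not assert that the nearby integer point is optimal for a given objective.*

The usual proof of proximity splits the difference of two points into short steps that can be applied independently of each other. Edge directions do not provide such steps, already for matroids (see [10, Section 1.2]). We proceed differently. Starting from an integer point $x\in P$, we repeatedly cut $P$ through $x$ along a flat direction, as in Lenstra's algorithm [17], until the section is wide in all lattice directions. We have no control over the edges of this section. Nevertheless we show that, for every objective, its optimal face stays close to the optimal face of $P$. This forces the section to be wide locally as well, and the flatness theorem then supplies the integer points we need.

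Section 2 contains the proofs of Theorems 5 and 6. In Section 3 we derive Theorem 3 and apply it to packings of matroid bases.

## 2 A proof of Theorems 5 and 6

We first fix notation and prove the auxiliary statements. The central one is Proposition 14.

Linear functionals are written as row vectors, and they are *integral* if their entries are integers. For a polyhedron $X$ and a functional $c$, let $X^c$ be the set of maximizers of $c$ on $X$. It is empty if $c$ is unbounded above. We put $\operatorname{width}(X,c):=\sup_Xc-\inf_Xc$. For a matrix $\pi\in\mathbb Z^{k\times n}$, the *fibers* of $X$ are the sets $X_z:=\{p\in X\mid\pi p=z\}$. All non-empty fibers have the same recession cone.

Throughout, $E$ is an edge set of $P$ and $B_E:=\operatorname{conv}(E)$. A face of a finitely generated cone is generated by the generators it contains. Hence $E$ is also an edge set of every non-empty face of $P$.

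We use the flatness theorem in the following form.

**Lemma 8.** *Let $k\le n$, let $L\subset\mathbb R^k$ be a rational subspace and let $x\in\mathbb Z^k$. Let $C\subset x+L$ be a non-empty polyhedron with a rational recession cone and without integer points. Then $\operatorname{width}(C,\nu)\le\phi$ for some integral functional $\nu$ that does not vanish on $L$.*

*Proof.* Clearly $L\ne\{0\}$. Integer-valued functionals on $L\cap\mathbb Z^k$ extend to $\mathbb Z^k$, so we may assume $L=\mathbb R^k$. Write $C=C_0+\operatorname{cone}(r_1,\dots,r_m)$ with a polytope $C_0$ and integer vectors $r_i$. The polytope $C_0+\sum_i[0,\phi+1]r_i$ has a compact convex neighbourhood without integer points. Hence it has width at most $\phi$ for some integral $\nu\ne0$. This forces $\nu r_i=0$ for all $i$, and the lemma follows. □

**Definition 9** (close polyhedra)**.** *Two non-empty polyhedra $X,Y\subset\mathbb R^n$ are* $K$-close *if, for every functional $c$,*

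$$X^c\subset Y^c+KB_E\qquad\text{and}\qquad Y^c\subset X^c+KB_E.$$

The case $c=0$ is included, so close polyhedra have the same recession cone. If $X,Y$ are $K$-close and $Y,Y'$ are $K'$-close, then $X,Y'$ are $(K+K')$-close. It is enough to verify one of the two inclusions.

**Lemma 10.** *Let $X$ and $Y$ be non-empty polyhedra with the same recession cone. If $X^c\subset Y^c+KB_E$ for all $c$, then $X$ and $Y$ are $K$-close.*

*Proof.* Let $q\in Y^c$. Then $X^c$ is non-empty and has the same recession cone as $Y^c$. Suppose that $q\notin X^c+KB_E$. Then there is a functional $\xi$ with

$$\xi q>\max\{\xi p\mid p\in X^c+KB_E\}.$$

It is bounded above on $X^c$, hence on $Y^c$. For small $\varepsilon>0$ we have $X^{c+\varepsilon\xi}=(X^c)^\xi\neq\emptyset$ and $Y^{c+\varepsilon\xi}=(Y^c)^\xi$. The hypothesis for $c+\varepsilon\xi$ gives a point $q'\in(Y^c)^\xi$ that lies in $X^c+KB_E$. Since $\xi q'\ge\xi q$, this is a contradiction. □

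The next lemma moves a point along directions from $E$ while keeping it optimal in its fiber. Measuring the length of a walk by an integral functional, and iterating over a flag of faces, is the method of Kleinschmidt and Onn [16]. Black [6] combines it with the shadow pivot rule on lattice polytopes, and the ratio test below is the one from that rule.

**Lemma 11.** *Let $X$ be a face of $P$ and let $\pi\in\mathbb Z^{k\times n}$. Let $\nu$ be an integral functional in the row space of $\pi$ that is bounded above on $X$. Suppose that $p\in X$ maximizes a functional $c$ on its fiber $X_{\pi p}$. Then there is $q\in X^\nu$ that maximizes $c$ on $X_{\pi q}$ and satisfies*

$$q-p\in(\nu q-\nu p)B_E.\tag{2}$$

*Proof.* Let $U$ be the set of points of $X$ that maximize $c$ on their fiber. By linear programming duality, $U=\bigcup_\lambda X^{c+\lambda\pi}$, where $\lambda$ ranges over all functionals on $\mathbb R^k$. So $U$ is a finite union of faces. The points $q\in U$ with $\nu q\ge\nu p$ that satisfy (2) therefore form a compact set, which contains $p$. Choose $q$ in this set with $\nu q$ maximal. We show that $q\in X^\nu$.

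Otherwise $\nu g>0$ for some $g\in E_q$, where $E_q$ refers to $X$. Choose $c'=c+\lambda\pi$ with $q\in X^{c'}$, so that $c'\le0$ on $E_q$. Among the vectors $g\in E_q$ with $\nu g>0$, take one that minimizes $t:=-c'g/\nu g$. Then $t\ge0$, and $c'+t\nu$ is non-positive on $E_q$ and vanishes on $g$. For small $\varepsilon>0$ we obtain

$$q+\varepsilon g\in X^{c'+t\nu}\subset U.$$

By integrality, $\nu g\ge1$. Hence $\varepsilon g\in\varepsilon(\nu g)B_E$, and $q+\varepsilon g$ satisfies (2). This contradicts the choice of $q$. □

To obtain short walks we need integral functionals that are almost maximal at the starting point. Let $Z\subset\mathbb R^k$ be a polyhedron and let $T\ge1$. We call a point $z\in Z$ *$T$-pinned* if there is no non-zero $v\in\mathbb Z^k$ such that both $z+Tv$ and $z-Tv$ lie in $Z$. This is a smallness condition on the region $Z\cap(2z-Z)$ introduced by Macbeath [18].

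**Lemma 12.** *Let $Z\subset\mathbb R^k$ be a rational polyhedron, $1\le k\le n$, and let $z\in Z$ be rational and $T$-pinned. Then there are linearly independent integral functionals $\nu_1,\dots,\nu_k$ with*

$$\max_Z\nu_i\le\nu_iz+3\phi T\qquad\text{for }i=1,\dots,k.$$

*Proof.* Consider the polar $C:=\{\nu\mid\nu(z'-z)\le1\text{ for all }z'\in Z\}$. It is a rational polyhedron containing $0$. We have to show that the integer points of $3\phi TC$ span the whole space.

Let $v\in\mathbb Z^k\setminus\{0\}$ and put $h(v):=\sup_{\nu\in C}|\nu v|$. One of the points $z\pm Tv$ lies outside $Z$, so the bipolar theorem gives $h(v)>1/T$. Since $0\in C$, the set $\phi TC$ has width greater than $\phi$ in direction $v$. By Lemma 8, every translate of $\phi TC$ contains an integer point.

Suppose that all integer points of $3\phi TC$ vanish on some non-zero vector $v$, which we may take to be integral. If $h(v)=\infty$, then the recession cone of $C$ contains an integer point that does not vanish on $v$. This point lies in $3\phi TC$, a contradiction. If $h(v)<\infty$, choose $a\in C$ with $|av|=h(v)$. The translate $2\phi Ta+\phi TC$ is contained in $3\phi TC$, and each of its points $\nu$ satisfies $|\nu v|\ge\phi Th(v)>0$. It contains an integer point, which is again a contradiction. □

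**Lemma 13.** *Let $\pi\in\mathbb Z^{k\times n}$ with $1\le k\le n$, and let $z$ be a rational $T$-pinned point of $Z:=\pi P$. Then any two fibers $P_{z'}$ and $P_{z''}$ with $z',z''\in Z\cap(2z-Z)$ are $12k^2\phi T$-close.*

*Proof.* Take $\nu_1,\dots,\nu_k$ from Lemma 12 and define the affine functions

$$\sigma_i(p):=\max_Z\nu_i-\nu_i\pi p,\qquad\sigma:=\sigma_1+\dots+\sigma_k.$$

They are non-negative on $P$ and constant on fibers, and $\sigma\le3k\phi T$ on $P_z$. Since $z$ is the midpoint of $z'$ and another point of $Z$, we have $\sigma\le S:=6k\phi T$ on $P_{z'}$.

Let $F_0$ be the face of $P$ on which $\sigma$ is minimal. For $i=1,\dots,k-1$, let $F_i$ be the face of $F_{i-1}$ on which $\sigma_i$ is minimal. Each of these faces is a union of fibers of $P$. All $\sigma_i$ are constant on $F:=F_{k-1}$, so $F$ is a single fiber. On $F_0$ we have $0\le\sigma_i\le\sigma\le S$.

Let $c$ be a functional and let $p\in(P_{z'})^c$. We apply Lemma 11 successively, moving from $p$ to $F_0$, then to $F_1$, and so on. In each of the $k$ stages the relevant function $\sigma$ or $\sigma_i$ decreases by at most $S$. We arrive at a point of $F^c$, and therefore

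$$(P_{z'})^c\subset F^c+kSB_E.$$

By Lemma 10, $P_{z'}$ and $F$ are $kS$-close. The same holds for $P_{z''}$ and $F$, and $2kS=12k^2\phi T$. □

We can now construct the section described in the introduction. The errors only add up along the induction, because being pinned is preserved with no loss in $T$.

**Proposition 14.** *Let $x\in\mathcal F$ and $T\ge1$. There is a rational subspace $L$ such that $X:=P\cap(x+L)$ has the following properties.*

1. *$X$ and $P$ are $K$-close, where $K:=12n^3\phi T$.*
2. *$\operatorname{width}(X,\mu)>T$ for every integral functional $\mu$ that does not vanish on $L$.*

*Proof.* We build a matrix $\pi\in\mathbb Z^{k\times n}$ of rank $k$, one row at a time. With $z:=\pi x$, we maintain that $z$ is $T$-pinned in $\pi P$ and that $P_z$ is $12kn^2\phi T$-close to $P$. Both statements are trivial for $k=0$.

If $L=\ker\pi$ has the second property, we stop. Otherwise there is an integral $\mu$ outside the row space of $\pi$ with $\operatorname{width}(P_z,\mu)\le T$. Append $\mu$ to $\pi$ to obtain $\pi'$. The points of $\pi'P$ that lie above $z$ form a rational segment

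$$I:=\{z\}\times\mu(P_z)$$

of length at most $T$, and $\pi'x\in I$.

Every point $(z,s)\in I$ is $T$-pinned in $\pi'P$. To see this, suppose that $(z,s)\pm T(v,v')\in\pi'P$ with $v\in\mathbb Z^k$ and $v'\in\mathbb Z$. Then $v=0$, because $z$ is $T$-pinned. So both points lie in $I$. This gives $2T|v'|\le T$, hence $v'=0$.

Apply Lemma 13 to the midpoint of $I$. It shows that any two $\pi'$-fibers over $I$ are $12n^2\phi T$-close. Let $X'$ be the $\pi'$-fiber containing $x$. A point of $(P_z)^c$ maximizes $c$ on its own $\pi'$-fiber, so

$$(P_z)^c\subset(X')^c+12n^2\phi T\,B_E\qquad\text{for all }c.$$

Since $\mu$ is bounded on $P_z$, the polyhedra $P_z$ and $X'$ have the same recession cone. By Lemma 10 they are $12n^2\phi T$-close. This completes the induction step. The process stops at the latest when $k=n$. □

The last lemma says that if a polyhedron close to $P$ is flat near one of its points, then it is flat everywhere.

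**Lemma 15.** *Let $K,T>0$ and let $X$ be $K$-close to $P$. Let $\|\cdot\|$ be a polyhedral seminorm with $\|g\|\le1$ for all $g\in E$. Let $p\in X$ and let $\mu$ be an integral functional of width at most $T$ on*

$$N:=\{q\in X\mid\|q-p\|\le2T+2K\}.$$

*Then $\operatorname{width}(X,\mu)\le T$.*

*Proof.* Consider the concave piecewise linear function $\psi(q):=\mu(q-p)-\frac12\|q-p\|$ on $X$. It is negative at every $q\in N$ with $\|q-p\|>2T$. Being positively homogeneous in $q-p$, it is also negative on $X\setminus N$. Moreover $\psi\le T$ on $N$ and $\psi(p)=0$. Hence $\psi$ attains its maximum over $X$ at a point $q_0$ with $\|q_0-p\|\le2T$.

By the optimality condition, $q_0\in X^c$ for some $c=\mu-\frac12\xi$, where $\xi$ is a subgradient of the seminorm. In particular $\xi g\le1$ for all $g\in E$. By closeness there is $q_1\in P^c$ with $\|q_1-q_0\|\le K$. Every $g\in E_{q_1}$ satisfies

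$$\mu g\le\tfrac12\xi g\le\tfrac12,$$

and so $\mu g\le0$ by integrality. Thus $q_1\in P^\mu$. By closeness again, there is $q_2\in X^\mu$ with $\|q_2-q_1\|\le K$. Then $q_2\in N$, so $\mu$ attains its maximum over $X$ in $N$. The same argument applies to $-\mu$. □

*Proof of Theorem 6.* Apply Proposition 14 to some $x\in\mathcal F$ with $T=\phi$, so that $K=12n^3\phi^2$. Choose a polyhedral norm whose unit ball meets $\operatorname{lin}(E)$ exactly in $B_E$, and note that $P-P\subset\operatorname{lin}(E)$.

Given a point of $P$, choose $p\in X$ at distance at most $K$ from it, and let $N$ be as in Lemma 15. Suppose that $N$ has no integer point. By Lemma 8, some integral functional that does not vanish on $L$ has width at most $T$ on $N$. By Lemma 15 it has width at most $T$ on $X$, contrary to Proposition 14. So $N$ contains a point of $\mathcal F$. Its distance from the given point is at most $3K+2\phi\le38n^3\phi^2$. □

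*Proof of Theorem 5.* If $\mathcal F$ or $Q_\gamma$ is empty, we can take $\Lambda=\mathbb Z^d$. Assume that both are non-empty, and put

$$T:=4\delta\phi,\qquad K:=12n^3\phi T,\qquad\text{so that}\qquad\gamma=5nK\rho.$$

For each $x\in\mathcal F$ let $L_x$ be the subspace from Proposition 14. We will twice use the following cancellation rule, which follows by comparing support functions. If $Y$ is a polyhedron and $0\le\alpha\le\gamma$, then

$$y\in Q_\gamma\ \text{ and }\ Q\subset Y+B(\alpha)\qquad\text{imply}\qquad y+B(\gamma-\alpha)\subset Y.\tag{3}$$

Claim 1 gives an affine lattice without holes in $Q_\gamma$ through each point of $\mathcal R$. Claim 2 shows that these affine lattices have a common lattice of periods with small determinant.

**Claim 1.** For every $x\in\mathcal F$ we have $\big(Wx+W(L_x\cap\mathbb Z^n)\big)\cap Q_\gamma\subset\mathcal R$.

*Proof of Claim 1.* Let $y$ belong to the left-hand side and let $X:=P\cap(x+L_x)$. Since $P\subset X+KB_E$, rule (3) gives

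$$y+B(4K\rho)\subset WX.\tag{4}$$

In particular $C:=\{q\in X\mid Wq=y\}$ is non-empty. By the choice of $y$, it lies in an integer translate of $L_x\cap\ker W$. Suppose that $y\notin\mathcal R$. Then Lemma 8 gives an integral functional $\nu$ that does not vanish on $L_x\cap\ker W$ and has $\operatorname{width}(C,\nu)\le\phi$.

We first tilt $\nu$ so that it is maximized near $C$. The polyhedron $\{q\in P\mid Wq=y\}$ has the same recession cone as $C$, so $\nu$ attains its maximum on it at some point $q^*$. By duality there is a functional $t$ on $\mathbb R^d$ with $q^*\in P^{\nu-tW}$. This condition is equivalent to the system

$$t\,Wg\ge\nu g\qquad\text{for all }g\in E_{q^*}.$$

The vectors $Wg$ in this system generate $\operatorname{cone}(Q-y)=\mathbb R^d$. So we can choose $t$ to be a vertex of the solution set. By Cramer's rule, $Dt$ is integral for some integer $D$ with $1\le D\le\delta$. Put

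$$\mu:=D(\nu-tW).$$

This functional is integral and agrees with $D\nu$ on $\ker W$. Hence it does not vanish on $L_x$, and $\operatorname{width}(C,\mu)\le\delta\phi=T/4$. Since $q^*\in P^\mu$, there is $p\in X^\mu$ with $\|Wp-y\|_\infty\le K\rho$.

Next we bound the width of $\mu$ on

$$X':=\{q\in X\mid\|Wq-y\|_\infty\le4K\rho\}.$$

The affine function $\ell(q):=\mu p-\mu q$ is non-negative on $X$. Let $\Omega$ be its supremum on $X'$. For each $q\in X'$, inclusion (4) gives $q'\in X$ with $Wq'=2y-Wq$. The midpoint of $q$ and $q'$ lies in $C$, and its $\ell$-value is at least $\ell(q)/2$. Hence $\Omega$ is finite and $\max_C\ell\ge\Omega/2$.

Again by (4), there is $p'\in X'$ with $Wp'=y+3(y-Wp)$. The point $(3p+p')/4$ lies in $C$, so $\min_C\ell\le\Omega/4$. Together these bounds give

$$\Omega/4\le\operatorname{width}(C,\mu)\le T/4,$$

and therefore $\operatorname{width}(X',\mu)\le T$.

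Finally we apply Lemma 15 with the seminorm $\|v\|:=\|Wv\|_\infty/\rho$. Since $2T+3K\le4K$, the set $N$ of that lemma is contained in $X'$. We obtain $\operatorname{width}(X,\mu)\le T$, which contradicts Proposition 14. □

**Claim 2.** The subspace $L:=\bigcap_{x\in\mathcal F}L_x$ contains vectors $g_1,\dots,g_d\in E$ such that $Wg_1,\dots,Wg_d$ are linearly independent.

*Proof of Claim 2.* Let $x\in\mathcal F$, let $X:=P\cap(x+L_x)$, and let $\nu$ be a real functional that vanishes on $L_x$. Then $X^c=X^{c+\nu}$ for every $c$. Since $X$ and $P$ are $K$-close, we get

$$P^c\subset P^{c+\nu}+2KB_E\qquad\text{for every }c.\tag{5}$$

For dimension reasons, $L$ is the intersection of at most $n$ of the subspaces $L_x$. So every functional $\nu$ that vanishes on $L$ is a sum of at most $n$ functionals to which (5) applies. Starting with $c=0$ and adding them one at a time, we obtain

$$P\subset P^\nu+2nKB_E.\tag{6}$$

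Choose $\nu$ so that it vanishes on $L$ and on no vector of the finite set $E\setminus L$. By (3) and (6), the set $W(P^\nu)$ is full-dimensional, because $\gamma>2nK\rho$. The direction space of the face $P^\nu$ is spanned by vectors $g\in E$. These satisfy $\nu g=0$, so they lie in $L$. Their images span $\mathbb R^d$. □

Let $\Lambda$ be the lattice generated by $Wg_1,\dots,Wg_d$. Then $\det\Lambda\le\delta$, and $\Lambda\subset W(L_x\cap\mathbb Z^n)$ for every $x\in\mathcal F$. Claim 1 gives $(\mathcal R+\Lambda)\cap Q_\gamma\subset\mathcal R$, which proves the theorem. □

## 3 Applications to non-linear optimization and counting

In this section $d$ is fixed, and "polynomial" means polynomial in $\rho$ and the input length. We follow the plan of the algorithm in [1]: treat an inscribed polyhedron of $Q$ directly, cover the remaining integer points by hyperplanes, and recurse. Each step has to be carried out without reference to a constraint matrix, and the pieces have to be disjoint.

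For the recursion we need an edge set of a hyperplane section. It is given by one step of the double description method.

**Lemma 16.** *Let $\lambda$ be an integral functional, let $s\in\mathbb Z$, and suppose that $P':=\{x\in P\mid\lambda x=s\}$ is non-empty. Then*

$$\{g\in E\mid\lambda g=0\}\ \cup\ \{(\lambda g)g'-(\lambda g')g\mid g,g'\in E\}$$

*is an edge set of $P'$.*

*Proof.* For $p\in P'$ we have $\operatorname{cone}(P'-p)=\operatorname{cone}(E_p)\cap\ker\lambda$. Write a vector of this cone as $v_0+\sum_g\alpha_gg+\sum_{g'}\beta_{g'}g'$ with non-negative coefficients. Here $g$ and $g'$ range over the generators with $\lambda g>0>\lambda g'$, and $v_0$ is a conic combination of generators in $\ker\lambda$. Then $m:=\sum_g\alpha_g\lambda g=-\sum_{g'}\beta_{g'}\lambda g'$. If $m=0$, the vector equals $v_0$. Otherwise it equals

$$v_0+\frac1m\sum_{g,g'}\alpha_g\beta_{g'}\big((\lambda g)g'-(\lambda g')g\big).\qquad\square$$

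Now let $d\ge1$, let $\delta:=d!\,\rho^d$, let $\gamma$ be as in Theorem 5, and put $\Gamma:=\gamma+2\delta$. Let $u_1,\dots,u_m$ be the non-zero integral functionals on $\mathbb R^d$ with $\|u_i\|_\infty\le\delta$ that are bounded above on $Q$. Put $h_i:=\max_Qu_i$. These data can be computed in polynomial time by linear programming over $P$ [15].

**Lemma 17.** *We have $Q_\Gamma=\{y\mid u_iy\le h_i-\Gamma\|u_i\|_1\text{ for }i=1,\dots,m\}$.*

*Proof.* The inequalities are valid for $Q_\Gamma$. Every face of $Q$ is the image of a face of $P$, so its direction space is spanned by integer vectors of norm at most $\rho$. If $Q$ is full-dimensional, Cramer's rule shows that every facet has an outer normal among the $u_i$, and equality follows. Otherwise, we extend a basis of the direction space of $Q$ by unit vectors to span a hyperplane. This shows that some $u_i$ is constant on $Q$. Then $-u_i$ is also in the list, and both sets are empty. □

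Theorem 5 does not exhibit the lattice, but a period can be learned from the oracle.

**Lemma 18.** *With polynomial work and polynomially many calls to the fiber oracle, one can find a positive integer $D\le\delta$ such that each set $Q_\Gamma\cap(y+D\mathbb Z^d)$, $y\in\mathbb Z^d$, is contained in $\mathcal R$ or disjoint from it, and decide which.*

*Proof.* We may assume that $Q_\Gamma\ne\emptyset$. Round a point of $Q_\Gamma$ down to $y_0\in\mathbb Z^d$. The box $y_0+\{0,\dots,2\delta-1\}^d$ lies in $Q_\gamma$, and we query all of its points. By Theorem 5, this reveals on the box the indicator function $\chi$ of $\mathcal R+\Lambda$. This function is invariant under $D_0\mathbb Z^d$, where $D_0:=\det\Lambda\le\delta$.

Let $D$ be the least positive integer such that

$$\chi(y+De_j)=\chi(y)\qquad\text{for all }j\text{ and all }y\in y_0+\{0,\dots,\delta-1\}^d.$$

Then $D\le D_0$, so the queries suffice to find it. The smaller box meets every residue class modulo $D_0$. Hence the identity holds for all $y\in\mathbb Z^d$. Thus $\chi$ is constant on the cosets of $D\mathbb Z^d$, and we know its value on each of them. □

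*Proof of Theorem 3.* We use induction on $d$. For $d=0$ the set $Q$ is a point, and one oracle call suffices. For $d\ge1$, Lemma 18 partitions $Q_\Gamma\cap\mathbb Z^d$ as required.

We sort the other integer points of $Q$ by the first inequality of Lemma 17 that they violate. For $i\le m$ and each integer $s$ with $h_i-\Gamma\|u_i\|_1<s\le h_i$, let

$$H_{i,s}:=\{y\mid u_iy=s\ \text{ and }\ u_jy\le h_j-\Gamma\|u_j\|_1\text{ for all }j<i\}.$$

There are polynomially many of these polyhedra. They are disjoint from each other and from $Q_\Gamma$, and they cover $(Q\setminus Q_\Gamma)\cap\mathbb Z^d$.

Fix $i$ and $s$ such that $P':=\{x\in P\mid u_iWx=s\}$ is non-empty. Choose a coordinate in which $u_i$ is non-zero. Let $y'$ denote $y$ with this coordinate deleted, and let $W'$ denote $W$ with this row deleted. The map $y\mapsto y'$ is a bijection from the hyperplane $\{u_iy=s\}$ onto $\mathbb R^{d-1}$. An integer point $y$ of the hyperplane lies in $Q$ if and only if $y'\in W'P'$. It lies in $\mathcal R$ if and only if $y'\in W'(P'\cap\mathbb Z^n)$.

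By Lemma 16, the pair $(P',W')$ satisfies the hypothesis with $\rho':=2d\delta\rho^2$. To answer a fiber query $y'$ for this pair, we lift $y'$ to the hyperplane. If the lift is integral we call the given oracle, and otherwise the fiber has no integer point. By induction we obtain a labelled partition for $(P',W')$. Each of its pieces $R'\cap\Lambda'$ gives the piece

$$\{y\in H_{i,s}\mid y'\in R'\}\ \cap\ \{y\in\mathbb Z^d\mid y'\in\Lambda'\}$$

with the same label. The recursion has depth $d$ and polynomial branching, and $\rho$ grows polynomially at each level. So the total work is polynomial.

To solve (1), call the optimization oracle on every piece contained in $\mathcal R$, and apply the fiber oracle to the best point returned. To count, apply Barvinok's algorithm [4] to every piece. □

Theorem 3 leaves the fiber problem to an oracle. Theorem 6 can help to implement this oracle, because it confines the search to a small neighbourhood of a fractional solution. We end with an example that uses both theorems. It includes packings of spanning trees subject to edge capacities.

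**Corollary 19.** *Let $d$ be fixed. Suppose we are given a matroid $M$ on $n$ elements, represented by a rational matrix, as well as $k\in\mathbb Z_{>0}$ and $b\in\mathbb Z^n_+$ in binary and $W\in\mathbb Z^{d\times n}$ in unary. Let $\mathcal F$ be the set of vectors $x\le b$ that are sums of the incidence vectors of $k$ bases of $M$, with repetition allowed. There is a randomized polynomial time algorithm that, with high probability, computes $|W\mathcal F|$ and, given the optimization oracle, solves (1).*

*Proof.* Let $P_M$ be the base polytope of $M$. By the matroid union theorem, the integer points of $kP_M$ are exactly the sums of $k$ bases [23, Chapter 42]. Hence $\mathcal F=P\cap\mathbb Z^n$ for $P:=\{x\in kP_M\mid x\le b\}$. We may assume that $P\neq\emptyset$. Then $P$ is the base polytope of a polymatroid, so its edges have directions $e_i-e_j$ [13]. It admits polynomial time separation [15]. By Theorem 3, with $\rho=2\omega$, it remains to implement the fiber oracle.

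Given $y$, we find a point $x^*$ of $\{x\in P\mid Wx=y\}$, and answer negatively if there is none. Applying Lemma 16 once for each row of $W$, we see that this polytope has an edge set of $\ell_1$-norm at most $(4\omega)^{2^d}$. If it contains an integer point, then by Theorem 6 it contains an integer point $x$ with

$$\|x-x^*\|_1\le N:=38n^3\phi^2(4\omega)^{2^d}.$$

Compute a representation $x^*=\sum_{i=1}^{n+1}\lambda_iv_i$, where the $v_i$ are incidence vectors of bases, $\lambda_i\ge0$ and $\sum_i\lambda_i=k$ [15]. Put

$$m_i:=\max\{0,\lfloor\lambda_i\rfloor-N\},\qquad v:=\sum_im_iv_i,\qquad k':=k-\sum_im_i.$$

Then $v\le b$ and $1\le k'\le(n+1)(N+1)$.

We claim that $x-v\in k'P_M$. The polytope $P_M$ is described by inequalities $ax\le\beta$ with $a\in\{0,\pm1\}^n$ and $\beta\in\mathbb Z$. For each of them,

$$k'\beta-a(x-v)=(k\beta-ax)-\sum_im_i(\beta-av_i)=a(x^*-x)+\sum_i(\lambda_i-m_i)(\beta-av_i).$$

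If $m_i(\beta-av_i)=0$ for all $i$, the middle expression is non-negative. Otherwise some $i$ has $\lambda_i-m_i\ge N$ and $\beta-av_i\ge1$, and the last expression is non-negative. This proves the claim.

It therefore suffices to look for a sum of $k'$ bases that is bounded by $b-v$ and has image $y-Wv$. Adding $v$ to any such sum gives a point of the required fiber. The gain is that $k'$ is polynomially bounded.

We use the standard representation of a matroid union. Let $G$ be a matrix of full row rank $r$ that represents $M$. For each column $G_e$, create $\min\{k',b_e-v_e\}$ columns of length $k'r$ by stacking $\alpha_1G_e,\dots,\alpha_{k'}G_e$, with new indeterminates $\alpha_j$ for every column. Give each of them the weight $W_{\star,e}$, the column of $W$ indexed by $e$. By Laplace expansion, $k'r$ of these columns are independent if and only if they can be split into $k'$ bases of $M$. With high probability this remains true after substituting random integers with polynomially many bits.

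If the new matrix has rank less than $k'r$, there is no solution. Otherwise we need one of its bases with total weight exactly $y-Wv$. Since $d$ is fixed, the $d$ weight equations can be aggregated into one with polynomially bounded coefficients. Camerini, Galbiati and Maffioli [7] showed that a basis of prescribed weight in a represented matroid can be found in randomized pseudo-polynomial time. By repetition, all of the polynomially many fiber queries are answered correctly with high probability. □
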